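\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Uniform regularity of the Wasserstein Hessian]{Uniform H\"older regularity of the Wasserstein Hessian in parametric statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hessian of the squared $L^2$-Wasserstein distance between a parametric density and a fixed target. Chen and Li computed it for a one-dimensional sample space and a regular transport map. For any smooth positive model on a convex body in $\bR^n$, we prove that this Hessian is H\"older continuous in the parameter and in the target. The exponent and the constant are the same for all targets in a given ball, including empirical and other singular measures. The exponent is explicit and does not involve the dimension. Under a curvature condition, which covers all log-concave and all one-dimensional models, the Hessian is Lipschitz in the parameter. On smooth domains we also bound its distance to the Wasserstein metric tensor and construct a preconditioner that is accurate to second order. This gives local rates for natural gradient and Newton iterations with constants independent of the sample size. Two examples show the limits of these estimates: the third derivative need not exist, and without the curvature condition the best H\"older exponent can be exponentially small in the Lipschitz constant of the log-density.
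\end{abstract}

\maketitle

\section{Introduction}
A common way to fit a statistical model to data is to minimize a distance between probability measures. With the $L^2$-Wasserstein distance, the problem reads
\[
\text{minimize}\quad R_\nu(\theta)=\tfrac12 W_2(\rho(\cdot,\theta),\nu)^2\quad\text{over}\quad \theta\in\Theta\subset\bR^d .
\]
Here $\rho(\cdot,\theta)$ is a density on a sample space $\Omega\subset\bR^n$. The target $\nu$ is typically a sum of many point masses.

Natural gradient descent \cite{Amari} preconditions such a problem by a metric tensor on $\Theta$. Chen and Li \cite{CL} used the pull-back $G_W(\theta)$ of the Wasserstein metric for this purpose. Their main theorem concerns $n=1$, a compact $\Omega$, and a target density whose optimal map $T$ has a bounded derivative. It states that
\begin{equation}\label{eq:CL}
\nabla_\theta^2R_\nu=\int_\Omega (T-x)\nabla^2_\theta F\,dx+\int_\Omega\frac{T'}{\rho}\,\nabla_\theta F\otimes\nabla_\theta F\,dx,
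\end{equation}
where $F$ is the distribution function of the model. They deduced that $\nabla_\theta^2R_\nu(\theta)\to G_W(\theta^*)$ if $\nu=\rho(\cdot,\theta^*)$ and $\theta\to\theta^*$. They left open the extension to higher dimensions and the search for non-asymptotic results.

For the second question a formula is not enough. The region in which a Newton-type method converges is governed by the modulus of continuity of the Hessian. If that modulus depends on the regularity of $T$, or on the number and spacing of the data points, then the guaranteed region may shrink to a point as the sample grows. We therefore ask whether one modulus of continuity serves all targets.

In this paper we show that it does. Let $\Omega$ be a convex body, let $\rho$ be smooth and positive, and let $\ell\ge1$ bound $\operatorname{diam}(\Omega)\,|\nabla_x\log\rho|$ for $\theta$ in a closed ball. Theorem \ref{thm:main} extends \eqref{eq:CL} to every dimension and every compactly supported target. Its main content is the estimate
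\begin{equation}\label{eq:intro}
\|\nabla_\theta^2R_\nu(\theta)-\nabla_\theta^2R_{\nu'}(\theta')\|\le C\Big(|\theta-\theta'|^\alpha+W_1(\nu,\nu')^{\frac{\alpha}{2+\alpha}}\Big),\qquad \alpha=\frac{e^{-\ell}}{\log(7\ell)} .
\end{equation}
The constant depends on the targets only through the radius of a ball that contains them. Under Assumption \ref{as:curv}, which holds for log-concave models and whenever $n=1$, we can take $\alpha=1$.

For $n\ge2$ there is little room for improvement in the dependence on $\theta$. Even under Assumption \ref{as:curv}, a target with four atoms can make $R_\nu$ fail to be three times differentiable. Without that assumption, and for large $\ell$, the Hessian can fail to be H\"older continuous of order $e^{-\ell/13}$. Thus the exponential decay of $\alpha$ in \eqref{eq:intro} is unavoidable.

We then return to the natural gradient. For smooth $\partial\Omega$ and any target in $\Omega$, Theorem \ref{thm:GW} gives
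\[
\nabla^2_\theta R_\nu(\theta)=G_W(\theta)+\int_\Omega\Gamma(\cdot,\theta)\,d(\rho(\cdot,\theta)-\nu)+O\big(W_2(\rho(\cdot,\theta),\nu)^2\big),
\]
where the smooth matrix $\Gamma$ is determined by the model alone. This is a non-asymptotic form of the limit in \cite{CL}, and it allows misspecified models.

The closest earlier work is that of Caja-Lopez, Delgadino and Kitagawa \cite{CDK}. They compute the second variation of $W_2^2$ in any dimension, for H\"older densities bounded below on smooth uniformly convex domains; see also \cite{GS}. Their linearization theorem is our starting point. Our task is to obtain estimates that survive when their hypotheses on the target are removed. For discrete targets, Kitagawa, M\'erigot and Thibert \cite{KMT} identify the Hessian of the dual functional with a graph Laplacian and prove that it is H\"older continuous, with constants that depend on the point configuration.

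We also rely on a Bochner argument for the flux of the linearized Monge--Amp\`ere equation. Uniform $L^2$ bounds on this flux were used by Letrouit and Manole \cite{LM} and by Han and Zhu \cite{HZ} to study the stability of Brenier potentials, in particular for strongly log-concave sources and for uniform sources on convex sets. The principal new step here is Proposition \ref{prop:series}. It replaces the $L^2$ bound by a weaker estimate that holds for every smooth positive density and still implies \eqref{eq:intro}.

Section \ref{sec:review} collects the facts on optimal transport that we use. Section \ref{sec:hessian} proves the uniform estimates and the two theorems, and applies them to the iterations. Section \ref{sec:examples} contains the examples, and section \ref{sec:discussion} lists some remaining questions.

\section{Review of Brenier Potentials}\label{sec:review}
In this section we fix the setting and recall known results.

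The sample space $\Omega\subset\bR^n$ is compact and convex, with nonempty interior $\Omega^\circ$ and diameter $r$. The set $\Theta\subset\bR^d$ is open. The function $\rho=e^{-V}$ is smooth on $\Omega\times\Theta$, up to $\partial\Omega$, and each $\rho_\theta=\rho(\cdot,\theta)$ is a probability density. Targets are probability measures on the closed ball $B_L$ of radius $L$ centered at the origin.

The symbols $\nabla$, $D$ and $D^2$ refer to the variable $x$, and $\partial_\xi=\xi\cdot\nabla_\theta$. We write $A(v,z)=v^TAz$ for a matrix $A$, and $q(x)=|x|^2/2$. Unmarked integrals are over $\Omega$, and $\|\cdot\|_p$ is the unweighted $L^p$ norm. A function $u$ is called \emph{regular} if it is smooth on $\Omega$ and $D^2u$ is positive definite there. When $\partial\Omega$ is smooth, with outer unit normal $N$, a vector field $m$ is called \emph{tangent} if it is smooth on $\Omega$ and $m\cdot N=0$ on $\partial\Omega$.

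\smallskip
\noindent(i) By Brenier's theorem \cite{Brenier,Villani}, there is a unique convex function $u_\theta$ on $\Omega$, Lipschitz and with $\int u_\theta=0$, such that $(\nabla u_\theta)_\#\rho_\theta=\nu$. The map $T=\nabla u_\theta$ is optimal. We extend $u_\theta$ to a convex function on $\bR^n$ whose gradient lies in the convex hull of the support of $\nu$. By uniqueness and the Arzel\`a--Ascoli theorem, the extended potentials converge uniformly on $\Omega$ if the source densities converge in $L^1$ to $\rho_\theta$ and the targets converge weakly in $B_L$. This includes sources on convex bodies that increase to $\Omega^\circ$.

\smallskip
\noindent(ii) Put $\phi_\theta=q-u_\theta$. Kantorovich duality gives $R_\nu(\theta')-R_\nu(\theta)\ge\int\phi_\theta(\rho_{\theta'}-\rho_\theta)$. Exchanging $\theta$ and $\theta'$ and using (i), we obtain the first of the relations
\begin{equation}\label{eq:first}
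\nabla_\theta R_\nu=\int\phi_\theta\nabla_\theta\rho,\qquad |R_\nu-R_{\nu'}|\le \big(L+\max_\Omega|x|\big)W_1(\nu,\nu').
\end{equation}
The second follows by gluing transport plans.

\smallskip
\noindent(iii) Let $\partial\Omega$ be smooth, let $u$ be regular with $A=D^2u$, and let $\sigma$ be smooth with $\int\sigma=0$. The Neumann problem
\begin{equation}\label{eq:neumann}
-\nabla\cdot(\rho w)=\sigma,\qquad w=A^{-1}\nabla\psi,\qquad w\cdot N|_{\partial\Omega}=0,\qquad \int\psi=0
\end{equation}
has a unique smooth solution $\psi$. For $u=q$ and $\sigma=\partial_{\theta_i}\rho$ we denote it by $\Phi_i$; it is smooth in $(x,\theta)$. The metric tensor of \cite{CL} is $(G_W)_{ij}=\int\rho\,\nabla\Phi_i\cdot\nabla\Phi_j$.

\smallskip
\noindent(iv) Suppose that $\Omega$ is smooth and uniformly convex, and that $\nu$ has a smooth positive density on $B_L$. Then $u_\theta$ is regular \cite{Caffarelli,Urbas}. Moreover $t\mapsto u_{\theta+t\xi}$ is a $C^1$ curve in $C^2(\Omega)$, and $\partial_\xi u_\theta=-\psi$, where $\psi$ solves \eqref{eq:neumann} with $u=u_\theta$ and $\sigma=\partial_\xi\rho$ \cite[Theorem 1.5]{CDK}. For $n=1$ these statements follow from the quantile formula for $T$.

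\section{Wasserstein Hessian}\label{sec:hessian}
In this section we first define the quantity that replaces the second integral in \eqref{eq:CL}. We estimate it for regular potentials, without using any upper or lower bound on $D^2u$, and then pass to general targets.

Fix a closed ball $K\subset\Theta$ and a number $\ell\ge1$ with $r|\nabla V|\le\ell$ on $\Omega\times K$. The following condition is optional and only affects the exponent.

\begin{assumption}\label{as:curv}
For each $\theta\in K$ there is a smooth function $\chi>0$ on $\Omega$ such that
\[
\chi\Big(D^2V+\frac1n\nabla V\otimes\nabla V\Big)-D^2\chi
\]
is positive definite at every point of $\Omega$.
\end{assumption}

The matrix in parentheses is positive semidefinite exactly when $\rho_\theta^{-1/n}$ is convex, and then $\chi=\text{const}-q$ works. This covers log-concave densities and truncated Student densities. When $n=1$ the assumption always holds: take $\chi=e^V+\epsilon y$ with $\epsilon>0$ small, where $y''-(V''+V'^2)y=-1$. In all cases, compactness shows that finitely many functions $\chi$ serve all $\theta\in K$, with a common positive lower bound on the matrix.

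For the rest of the section we set
\[
\alpha=1\ \text{ if Assumption \ref{as:curv} holds},\qquad \alpha=\frac{e^{-\ell}}{\log(7\ell)}\ \text{ otherwise}.
\]
Positive constants $C,c$ may depend on $n,d,L,\ell,K$, on upper bounds for $\max_\Omega|x|$, $|\Omega|^{-1}$ and $\|V\|_{C^3(\Omega\times K)}$, and, when $\alpha=1$, on the functions $\chi$ and the lower bound just mentioned. They never depend on the target. Until section \ref{sec:ng} they do not depend on the smoothness of $\partial\Omega$ either. Unless stated otherwise, $\theta\in K$, $|\xi|=1$, $\rho=\rho_\theta$ and $\sigma=\partial_\xi\rho$.

\subsection{Transport energy}
The distributional Hessian of a convex function is a measure on $\Omega^\circ$ with values in the positive semidefinite matrices. Its singular part is kept in the next definition.

\begin{definition}[Transport energy]\label{def:Q}
For a Lipschitz convex function $u$ on $\Omega$ and $\psi\in L^2(\Omega)$, let
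\[
\cE_u(\psi)=\sup_{m\in C_c^\infty(\Omega^\circ;\bR^n)}\Big\{-2\int\psi\,\nabla\cdot m-\int\frac{D^2u(m,m)}{\rho}\Big\},
\]
and
\[
Q(u)=Q(u,\rho,\sigma)=\sup_{\psi\in L^2(\Omega)}\Big\{2\int\psi\sigma-\cE_u(\psi)\Big\}.
\]
\end{definition}

In the two classical situations this gives the quadratic forms that appear in \cite{CDK} and \cite{KMT}.

\begin{proposition}\label{prop:eval}
Let $\sigma$ be any smooth function with $\int\sigma=0$.

(a) Let $\partial\Omega$ be smooth and $u$ regular. Then $\cE_u(\zeta)=\int\rho A^{-1}(\nabla\zeta,\nabla\zeta)$ for $\zeta\in H^1$, and $\cE_u=+\infty$ outside $H^1$. With $\psi,w$ as in \eqref{eq:neumann}, we have $Q(u)=\int\psi\sigma=\int\rho A(w,w)$. Every tangent field $m$ with $-\nabla\cdot m=\sigma$ satisfies
\begin{equation}\label{eq:flux}
\int\frac{A(m,m)}{\rho}=Q(u)+\int\frac{A(m-\rho w,m-\rho w)}{\rho}\ge Q(u).
\end{equation}

(b) Let $u$ be convex and piecewise affine, with finitely many cells $U_i$ and distinct gradients $y_i$. Then $\cE_u(\psi)$ is finite only if $\psi$ equals a constant $\psi_i$ on each cell, and in that case
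\[
\cE_u(\psi)=\sum_{i<j}c_{ij}(\psi_i-\psi_j)^2,\qquad c_{ij}=\frac1{|y_i-y_j|}\int_{\partial U_i\cap\partial U_j}\rho\,d\mathcal H^{n-1}.
\]
\end{proposition}

\begin{proof}
(a) If $\cE_u(\zeta)<\infty$, rescaling $m$ shows that $m\mapsto\int\zeta\,\nabla\cdot m$ is bounded on $L^2$, so $\zeta\in H^1$. Completing the square gives the value of $\cE_u$. The Euler--Lagrange equation for $Q$ is then \eqref{eq:neumann}. The cross term in \eqref{eq:flux} is $2\int\nabla\psi\cdot(m-\rho w)=0$.

(b) Fields $m$ supported inside one cell show that $\psi$ must be constant there. Put $N_{ij}=(y_j-y_i)/|y_j-y_i|$. For such $\psi$, the expression defining $\cE_u$ is
\[
\sum_{i<j}\int_{\partial U_i\cap\partial U_j}\Big(2(\psi_j-\psi_i)\,m\cdot N_{ij}-\frac{|y_j-y_i|}{\rho}(m\cdot N_{ij})^2\Big)d\mathcal H^{n-1}.
\]
Maximize the integrand pointwise. The maximum is approached by smooth fields cut off near the relative boundaries of the facets.
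\end{proof}

\subsection{Estimates that are uniform in the potential}
Throughout this subsection $\partial\Omega$ is smooth, $u$ is regular with $|\nabla u|\le L$, and $\psi,w$ solve \eqref{eq:neumann}. With $s=\sigma/\rho$ the equation reads
\begin{equation}\label{eq:div}
\nabla\cdot w=\nabla V\cdot w-s .
\end{equation}
After enlarging $L$, the estimates also apply to $u+\delta q$ for $0\le\delta\le1$.

We begin with a bound on $\psi$. It uses the contact set method of Alexandrov, Bakelman and Pucci in the form found in \cite{Cabre}, with the Bregman divergence of $u$ in place of the squared distance.

\begin{proposition}\label{prop:sup}
We have $Q(u,\rho,\sigma)\le C\|\sigma\|_\infty^2$ for every smooth $\sigma$ of mean zero. For $\sigma=\partial_\xi\rho$ we also have $\|\psi\|_\infty\le C$.
\end{proposition}

\begin{proof}
The divergence theorem gives $\int\tr A\le L\,\mathcal H^{n-1}(\partial\Omega)\le C$. Also $|\nabla\psi|^2=|Aw|^2\le(\tr A)A(w,w)$. By the $L^1$ Poincar\'e inequality on convex sets \cite{AD},
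\[
\|\psi\|_1\le\tfrac r2\|\nabla\psi\|_1\le C\,Q(u)^{1/2}.
\]
Since $Q(u)\le\|\sigma\|_\infty\|\psi\|_1$, the first claim follows, together with $\|\psi\|_1\le C\|\sigma\|_\infty$.

For $p\in\Omega^\circ$ define
\[
\psi_p(x)=\psi(x)-\big[u(p)-u(x)-\nabla u(x)\cdot(p-x)\big].
\]
The bracket lies in $[0,2Lr]$, and $\nabla\psi_p=Az$ with $z=w-x+p$. At a boundary point, $z\cdot N=(p-x)\cdot N<0$ and $z\cdot\nabla\psi_p=A(z,z)>0$. So $\psi_p$ increases in an inward direction there, and all its maximum points are interior. At such a point,
\[
p=x-w(x),\qquad A(I-Dw)=-D^2\psi_p\ge0,\qquad \psi(x)\ge\max\psi-2Lr .
\]
Thus $|w(x)|\le r$, and $I-Dw$ has nonnegative real eigenvalues. Their sum is at most $C$ by \eqref{eq:div}, so $0\le\det(I-Dw)\le C$.

Let $E$ be the $\sigma$-compact set of all these maximum points as $p$ ranges over $\Omega^\circ$. The map $x\mapsto x-w(x)$ sends $E$ onto $\Omega^\circ$, so the area formula gives $|\Omega|\le C|E|$. Hence $\max\psi-2Lr\le\|\psi\|_1/|E|\le C$. The same argument applies to $-\psi$.
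\end{proof}

The next proposition is the Bochner argument. The symmetry of $A\,Dw$ and its use for $L^2$ bounds on the flux are found in \cite{HZ}. In particular, part (b) with an unspecified constant follows from \cite[Theorems 1.3 and 6.7]{HZ}, and part (c) is a variant of the bounds in \cite{HZ,LM}. We give the proof in the form we need.

\begin{proposition}\label{prop:bochner}
(a) For every smooth $f$,
\[
\Big|\int\rho\,D^2f(w,w)\Big|\le C\|f\|_\infty\big(1+\|w\|_2^2\big).
\]

(b) Every tangent field of the form $z=A^{-1}\nabla\zeta$ satisfies $\|z\|_2\le3r\|\nabla\cdot z\|_2$.

(c) Under Assumption \ref{as:curv}, $\|w\|_2\le C$.
\end{proposition}

\begin{proof}
Let $Z=\nabla\cdot(\rho\,w\otimes w)=\rho(Dw\,w-sw)$. Differentiating \eqref{eq:div} along $w$ gives $\nabla\cdot Z=\rho\mathcal B$, where
\[
\mathcal B=\tr\big((Dw)^2\big)+D^2V(w,w)+s^2-2w\cdot\nabla s .
\]
Differentiating $w\cdot N=0$ along $w$ gives $Z\cdot N=-\rho\,\mathrm{II}(w,w)$ on $\partial\Omega$, where $\mathrm{II}\ge0$ is the second fundamental form. Two integrations by parts yield
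\begin{equation}\label{eq:bochner}
\int\rho\,D^2f(w,w)=\int f\rho\,\mathcal B+\int_{\partial\Omega}f\rho\,\mathrm{II}(w,w)\,d\mathcal H^{n-1}.
\end{equation}
Differentiating $Aw=\nabla\psi$ shows that $A\,Dw=D^2\psi-D^3u(w,\cdot,\cdot)$ is symmetric. So $Dw$ has real eigenvalues, and
\begin{equation}\label{eq:trace}
\tr\big((Dw)^2\big)\ge\tfrac1n(\nabla\cdot w)^2\ge0 .
\end{equation}

(a) The right side of \eqref{eq:bochner} is the integral of $f$ against a signed measure. Taking $f=1$ shows that this measure has total mass zero. Its negative part has mass at most $C(1+\|w\|_2^2)$ by \eqref{eq:trace}, and its total variation is twice that mass.

(b) The derivation of \eqref{eq:bochner} and \eqref{eq:trace} applies to $z$ with $\rho=1$ and $s=-\nabla\cdot z$. Choose $f=(r^2-|x-x_0|^2)/2\ge0$ with $x_0\in\Omega$. Then
\[
-\|z\|_2^2\ge\int f(s^2-2z\cdot\nabla s)=\int(-fs^2+2s\,z\cdot\nabla f).
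\]
Hence $\|z\|_2^2\le\frac12r^2\|s\|_2^2+2r\|s\|_2\|z\|_2$, which implies the claim.

(c) By \eqref{eq:div} and \eqref{eq:trace}, $\mathcal B\ge(D^2V+\frac1n\nabla V\otimes\nabla V)(w,w)-C|w|$. Taking $f=\chi$ in \eqref{eq:bochner} gives $c\|w\|_2^2\le C\|w\|_1\le C\|w\|_2$.
\end{proof}

Without Assumption \ref{as:curv} we have no uniform bound on $\|w\|_2$. Instead we expand $w$ in a series whose terms solve the problem with constant density. The terms decay geometrically in energy and grow at most geometrically in $L^2$, so a suitable truncation is controlled in both norms. This way of perturbing from constant coefficients is modeled on Meyers' proof of higher integrability \cite{Meyers}.

\begin{proposition}\label{prop:series}
For $0<\delta\le1$, we have $0\le Q(u+\delta q)-Q(u)\le C\delta^\alpha$.
\end{proposition}

\begin{proof}
The lower bound follows from \eqref{eq:flux}. If $h$ is tangent and divergence free, then \eqref{eq:flux} with $m=\rho w-h$, applied to both $u+\delta q$ and $u$, gives
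\begin{equation}\label{eq:competitor}
Q(u+\delta q)-Q(u)\le\int\frac{A(h,h)}\rho+\delta\int\frac{|\rho w-h|^2}{\rho}.
\end{equation}
Under Assumption \ref{as:curv}, take $h=0$ and use Proposition \ref{prop:bochner}(c).

In the general case put $\|m\|_A^2=\int A(m,m)$. For a tangent field $m$, let $\Pi m$ be the unique tangent field of the form $A^{-1}\nabla\zeta$ with the same divergence as $m$. The fields $\Pi m$ and $m-\Pi m$ are orthogonal for $\|\cdot\|_A$. Hence $\Pi$ and $I-\Pi$ do not increase this norm. Note that $\Pi w=w$.

Set $\bar\rho=\max\rho$, $a=\rho/\bar\rho$, $\gamma=1-e^{-\ell}$ and $M=1+3\ell$. Then $0\le1-a\le\gamma$ and $|\nabla a|\le\ell/r$. Define
\[
Sm=\Pi\big((1-a)m\big),\qquad z_j=S^jw-S^{j+1}w=\Pi(aS^jw)\quad(j\ge0).
\]
By Proposition \ref{prop:sup}, $\|S^kw\|_A\le\gamma^k\|w\|_A\le C\gamma^k$. Since $z_0=\Pi(aw)$ and $z_{j+1}=Sz_j$, we have
\[
\nabla\cdot z_0=-\sigma/\bar\rho,\qquad \nabla\cdot z_{j+1}=(1-a)\nabla\cdot z_j-\nabla a\cdot z_j .
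\]
Proposition \ref{prop:bochner}(b) gives $\|\nabla\cdot z_{j+1}\|_2\le M\|\nabla\cdot z_j\|_2$, and then $\|z_j\|_2\le CM^j$.

Now choose $h=\bar\rho\,(I-\Pi)(aS^kw)$. It is tangent and divergence free, $\|h\|_A\le C\gamma^k$, and
\[
\rho w-h=\rho\sum_{j<k}z_j+\bar\rho z_k
\]
has $L^2$ norm at most $CM^k$. The right side of \eqref{eq:competitor} is therefore at most $C(\gamma^{2k}+\delta M^{2k})$. Let $k\ge0$ be the least integer with $(\gamma/M)^{2k}\le\delta$. Then $\delta M^{2k}\le C\gamma^{2k}$ and
\[
\gamma^{2k}\le\delta^{\log(1/\gamma)/\log(M/\gamma)}\le\delta^\alpha,
\]
because $\log(1/\gamma)\ge e^{-\ell}$ and $M/\gamma\le7\ell$.
\end{proof}

Although $Q$ is defined through the second derivatives of $u$, it now follows that $Q$ is H\"older continuous in the uniform norm.

\begin{proposition}\label{prop:holder}
If $u$ and $v$ are regular and $L$-Lipschitz, then $|Q(u)-Q(v)|\le C\|u-v\|_\infty^\alpha$.
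\end{proposition}

\begin{proof}
Since $0\le Q\le C$, we may assume $\delta=\|u-v\|_\infty\in(0,1]$. Let $w_\delta$ be the field in \eqref{eq:neumann} for the potential $u+\delta q$. By \eqref{eq:flux},
\[
Q(u)\le\int\rho\,D^2u(w_\delta,w_\delta)=Q(u+\delta q)-\delta\int\rho|w_\delta|^2 .
\]
So Proposition \ref{prop:series} gives $\|w_\delta\|_2^2\le C\delta^{\alpha-1}$. Use \eqref{eq:flux} for $v$, and Proposition \ref{prop:bochner}(a) for $u+\delta q$ with $f=v-u$:
\begin{align*}
Q(v)\le\int\rho\,D^2v(w_\delta,w_\delta)&\le Q(u+\delta q)+\int\rho\,D^2(v-u)(w_\delta,w_\delta)\\
&\le Q(u)+C\delta^\alpha+C\delta(1+\delta^{\alpha-1}).
\end{align*}
Exchanging $u$ and $v$ completes the proof.
\end{proof}

\subsection{General targets}
We now allow $\Omega$ to be any convex body.

\begin{theorem}\label{thm:main}
For every probability measure $\nu$ on $B_L$, the function $R_\nu$ is of class $C^2$ on $\Theta$, and
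\begin{equation}\label{eq:hessian}
\xi^T\nabla_\theta^2R_\nu(\theta)\,\xi=\int\phi_\theta\,\partial_\xi^2\rho+Q(u_\theta,\rho_\theta,\partial_\xi\rho).
\end{equation}
There is a constant $C$ such that, for all $\theta,\theta'\in K$ and all probability measures $\nu,\nu'$ on $B_L$,
\begin{align}
\|\nabla_\theta^2R_\nu(\theta)-\nabla_\theta^2R_\nu(\theta')\|&\le C|\theta-\theta'|^\alpha,\label{eq:theta}\\
\|\nabla_\theta^2R_\nu(\theta)-\nabla_\theta^2R_{\nu'}(\theta)\|&\le C\,W_1(\nu,\nu')^{\alpha/(2+\alpha)}.\label{eq:nu}
\end{align}
Here $\alpha=e^{-\ell}/\log(7\ell)$ in general, and $\alpha=1$ under Assumption \ref{as:curv}.
\end{theorem}

\begin{proof}
\emph{Step 1: smooth data.} Assume the hypotheses of fact (iv). Differentiating \eqref{eq:first} gives
\[
\partial_\eta\partial_\xi R_\nu=\int\phi_\theta\,\partial_\eta\partial_\xi\rho+\int\psi_\eta\,\partial_\xi\rho,
\]
where $\psi_\eta$ solves \eqref{eq:neumann} with $\sigma=\partial_\eta\rho$. This is symmetric in $(\xi,\eta)$, and for $\eta=\xi$ it is \eqref{eq:hessian}. By fact (iv) and Proposition \ref{prop:sup}, the second derivatives are bounded by $C$ and
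\[
\|u_\theta-u_{\theta'}\|_\infty\le C|\theta-\theta'| .
\]
So the first term of \eqref{eq:hessian} is Lipschitz in $\theta$.

In the second term we change one argument at a time. Changing $u_\theta$ costs at most $C|\theta-\theta'|^\alpha$ by Proposition \ref{prop:holder}. Changing $\rho_\theta$ multiplies $Q$ by a factor between $e^{-C|\theta-\theta'|}$ and $e^{C|\theta-\theta'|}$, by \eqref{eq:flux}. Finally, $Q$ is a nonnegative quadratic form in $\sigma$ bounded by $C\|\sigma\|_\infty^2$, so changing $\sigma$ costs at most $C|\theta-\theta'|$. By polarization, $R_\nu$ is $C^2$ and satisfies \eqref{eq:theta}.

\emph{Step 2: approximation.} In general, choose smooth uniformly convex bodies $\Omega_j\subset\Omega^\circ$ that increase to $\Omega^\circ$. Choose measures $\nu_j\to\nu$ with smooth positive densities on $B_L$. On $\Omega_j$ consider the model $\rho_j=\rho/Z_j$, where $Z_j(\theta)=\int_{\Omega_j}\rho$ tends to $1$ in $C^3(K)$. The same $\ell$ and the same functions $\chi$ serve for these models. Hence the constants in Step 1 do not depend on $j$.

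The losses $R_j$ converge pointwise to $R_\nu$ and are bounded in $C^{2,\alpha}(K)$. They therefore converge in $C^2(K)$, which proves \eqref{eq:theta}. As $K$ is arbitrary, $R_\nu\in C^2(\Theta)$.

For $0<\beta\le1$ and $h>0$ at most the radius of $K$, Taylor's formula gives the interpolation inequality
\begin{equation}\label{eq:interp}
\sup_K\|\nabla_\theta^2f\|\le C\Big(h^{-2}\sup_K|f|+h^\beta[\nabla_\theta^2f]_{C^\beta(K)}\Big).
\end{equation}
Apply it to $f=R_\nu-R_{\nu'}$ with $\beta=\alpha$ and $h=cW_1(\nu,\nu')^{1/(2+\alpha)}$. By \eqref{eq:first} and \eqref{eq:theta}, this proves \eqref{eq:nu}.

It remains to identify the limit. Fix $\theta$, put $\sigma_j=\partial_\xi\rho_j$, and let $u_j$ and $u$ be the Brenier potentials. By fact (i), $u_j\to u$ uniformly on $\Omega$. Let $\cE^j$ and $Q_j$ be the quantities of Definition \ref{def:Q} for $(\Omega_j,\rho_j,\sigma_j)$. Since $R_j$ converges in $C^2$, the numbers $Q_j(u_j)$ have a limit $Q_\infty$. We must show that $Q_\infty=Q(u)$.

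\emph{Step 3: $Q_\infty\le Q(u)$.} Extend the solutions $\psi_j$ of \eqref{eq:neumann} by zero outside $\Omega_j$. They are uniformly bounded, so a subsequence converges weakly in $L^2(\Omega)$ to some $\psi$. For $m\in C_c^\infty(\Omega^\circ;\bR^n)$ and large $j$,
\[
Q_j(u_j)=2\int\psi_j\sigma_j-\cE^j_{u_j}(\psi_j)\le2\int\psi_j\sigma_j+2\int\psi_j\nabla\cdot m+\int\frac{D^2u_j(m,m)}{\rho_j}.
\]
We let $j\to\infty$, using $D^2u_j\to D^2u$ in distributions, and then minimize over $m$. This gives $Q_\infty\le2\int\psi\sigma-\cE_u(\psi)\le Q(u)$.

\emph{Step 4: $Q_\infty\ge Q(u)$.} Let $\psi\in L^2(\Omega)$ have finite energy, and fix $j$. Let $\eta_\epsilon\ge0$ be an even mollifier supported in a ball of radius $\epsilon<\min\{1,\frac12\operatorname{dist}(\Omega_j,\partial\Omega)\}$. On $\Omega_j$ put $\psi^\epsilon=\eta_\epsilon*\psi$ and $u^\epsilon=\eta_\epsilon*u+\epsilon q$. The function $u^\epsilon$ is regular.

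For $m\in C_c^\infty(\Omega_j^\circ;\bR^n)$ and $m^\epsilon=\eta_\epsilon*m$, the Cauchy--Schwarz inequality gives, in the sense of matrices,
\[
\eta_\epsilon*\frac{m\otimes m}{\rho}\ge\frac{m^\epsilon\otimes m^\epsilon}{\eta_\epsilon*\rho}\ge\frac{m^\epsilon\otimes m^\epsilon}{(1+C\epsilon)\rho}
\]
on the support of $m^\epsilon$. With $\lambda=(1+C\epsilon)/Z_j$ it follows that
\[
-2\int\psi^\epsilon\,\nabla\cdot m-\int\frac{D^2u^\epsilon(m,m)}{\rho_j}\le-2\int\psi\,\nabla\cdot m^\epsilon-\frac1\lambda\int\frac{D^2u(m^\epsilon,m^\epsilon)}{\rho}\le\lambda\,\cE_u(\psi).
\]
Thus $\cE^j_{u^\epsilon}(\psi^\epsilon)\le\lambda\cE_u(\psi)$. Proposition \ref{prop:holder} on $\Omega_j$ now gives
\[
Q_j(u_j)\ge2\int_{\Omega_j}\psi^\epsilon\sigma_j-\lambda\,\cE_u(\psi)-C\|u_j-u^\epsilon\|_{L^\infty(\Omega_j)}^\alpha .
\]
Let $\epsilon\to0$, then let $j\to\infty$, and take the supremum over $\psi$.
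\end{proof}

\begin{remark}
When $n=1$, the only admissible field in \eqref{eq:flux} is $m=-\partial_\xi F$. Integrating by parts, and approximating $u$ by regular functions with the help of \eqref{eq:nu}, we find that \eqref{eq:hessian} becomes \eqref{eq:CL} with $T'dx$ replaced by the measure $dT$. So Theorem \ref{thm:main} contains \cite[Theorem 1]{CL} for smooth models on an interval, and it removes the hypothesis on $T'$.
\end{remark}

\subsection{Wasserstein natural gradient}\label{sec:ng}
We now compare the Hessian with $G_W$. In this subsection $\partial\Omega$ is smooth, and constants may also depend on $\partial\Omega$ and on higher derivatives of $\rho$. Define
\[
\Gamma_{ij}=\tfrac12\big(\partial_{\theta_i}\Phi_j+\partial_{\theta_j}\Phi_i+\nabla\Phi_i\cdot\nabla\Phi_j\big),\qquad \widetilde G_W(\theta)=G_W(\theta)+\int\Gamma(\cdot,\theta)\,d(\rho_\theta-\nu).
\]
The function $\xi^T\Gamma\xi$ is the left side of the Hamilton--Jacobi equation for Wasserstein geodesics \cite{Lott}, evaluated along $t\mapsto\rho_{\theta+t\xi}$. Unlike the modified preconditioner of \cite{CL}, the matrix $\widetilde G_W$ does not involve the transport map or its derivative. The data enter only through the average of $\Gamma$.

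\begin{theorem}\label{thm:GW}
For all $\theta\in K$ and all probability measures $\nu$ on $\Omega$,
\[
\|\nabla_\theta^2R_\nu(\theta)-\widetilde G_W(\theta)\|\le C\,W_2(\rho_\theta,\nu)^2,\qquad \|\nabla_\theta^2R_\nu(\theta)-G_W(\theta)\|\le C\,W_1(\rho_\theta,\nu).
\]
\end{theorem}

\begin{proof}
The second bound follows from the first, because $\Gamma$ is Lipschitz and $W_2^2\le rW_1$.

For the first, fix $\theta$. The functions $(1-\epsilon)\eta_\epsilon*u_\theta+\epsilon q$ are regular, and their gradients map $\Omega$ into $\Omega$. They push $\rho$ to measures that converge to $\nu$. By \eqref{eq:nu}, we may therefore assume that $u=u_\theta$ is regular and $T=\nabla u$ maps $\Omega$ into itself. Write $\phi=q-u$, so that $W_2^2=\int\rho|\nabla\phi|^2$.

Put $\Phi=\sum_i\xi_i\Phi_i$ and $\bar Q=\int\rho A(\nabla\Phi,\nabla\Phi)$. By \eqref{eq:flux}, $Q(u)\le\bar Q$. For a lower bound we test with $\zeta=\Phi\circ T$. Its gradient is $Av$, where $v=(\nabla\Phi)\circ T$. Since $\int\zeta\sigma=\int\rho A(v,\nabla\Phi)$,
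\[
Q(u)\ge2\int\zeta\sigma-\cE_u(\zeta)=\bar Q-\int\rho A(v-\nabla\Phi,v-\nabla\Phi)\ge\bar Q-C\int\Delta u\,|\nabla\phi|^2 .
\]
We have $D^2\phi\le I$ in $\Omega$, and $\nabla\phi\cdot N=(x-T)\cdot N\ge0$ on $\partial\Omega$. Therefore
\[
\int\Delta u\,|\nabla\phi|^2=n\int|\nabla\phi|^2+2\int D^2\phi(\nabla\phi,\nabla\phi)-\int_{\partial\Omega}|\nabla\phi|^2\,\nabla\phi\cdot N\le(n+2)\int|\nabla\phi|^2 .
\]
This shows that $|Q(u)-\bar Q|\le CW_2^2$.

Next, $\int f\sigma=\int\rho\,\nabla f\cdot\nabla\Phi$ for every smooth $f$. Differentiate this identity in the direction $\xi$ with $f$ fixed, and then apply it to the function $\nabla f\cdot\nabla\Phi$. With $\Gamma_\xi=\xi^T\Gamma\xi=\partial_\xi\Phi+\frac12|\nabla\Phi|^2$, the result is
\[
\int f\,\partial_\xi^2\rho=\int\rho\,\nabla f\cdot\nabla\Gamma_\xi+\int\rho\,D^2f(\nabla\Phi,\nabla\Phi).
\]
Taking $f=\phi$ and using $A+D^2\phi=I$, we get
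\[
\int\phi\,\partial_\xi^2\rho+\bar Q=\xi^TG_W\xi+\int\rho\,(x-T)\cdot\nabla\Gamma_\xi .
\]
By Taylor's formula, the last integral differs from $\int\Gamma_\xi\,d(\rho_\theta-\nu)$ by at most $CW_2^2$. The claim follows from \eqref{eq:hessian}.
\end{proof}

\begin{proposition}\label{prop:iter}
Let $\nu$ be a probability measure on $\Omega$, and let $P$ be one of $G_W$, $\widetilde G_W$ and $\nabla_\theta^2R_\nu$. Let $\hat\theta\in K$ be a critical point of $R_\nu$ with $P(\hat\theta)\ge\lambda I$ and $\operatorname{dist}(\hat\theta,\partial K)\ge\lambda$, where $\lambda>0$. Put $\varepsilon=W_2(\rho_{\hat\theta},\nu)$. There are $c,C>0$, depending on $\lambda$ but not on $\nu$, such that for $\delta=|\theta-\hat\theta|\le c$ the step $\theta^+=\theta-P(\theta)^{-1}\nabla_\theta R_\nu(\theta)$ satisfies
\[
|\theta^+-\hat\theta|\le
\begin{cases}
C(\varepsilon+\delta)\delta & \text{if } P=G_W,\\
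C(\varepsilon^2+\delta)\delta & \text{if } P=\widetilde G_W,\\
C\delta^{1+\alpha} & \text{if } P=\nabla_\theta^2R_\nu .
\end{cases}
\]
The last case holds for every convex body $\Omega$ and every target on $B_L$.
\end{proposition}

\begin{proof}
The first two matrices are Lipschitz in $\theta$ and the third satisfies \eqref{eq:theta}, uniformly in $\nu$. So $P(\theta)\ge\frac\lambda2I$ if $c$ is small. With $\theta_t=\hat\theta+t(\theta-\hat\theta)$,
\[
\theta^+-\hat\theta=P(\theta)^{-1}\int_0^1\big(P(\theta)-\nabla_\theta^2R_\nu(\theta_t)\big)(\theta-\hat\theta)\,dt .
\]
The third case follows from \eqref{eq:theta}. Since $G_W$ is bounded on $K$, the Benamou--Brenier formula \cite{BB} gives $W_2(\rho_{\theta_t},\nu)\le\varepsilon+C\delta$. The other two cases then follow from Theorem \ref{thm:GW}.
\end{proof}

Thus for a nearly well-specified model, the natural gradient contracts by a factor $O(\varepsilon)$ near $\hat\theta$, and the corrected iteration by a factor $O(\varepsilon^2)$. Both converge quadratically when $\varepsilon=0$. Under Assumption \ref{as:curv}, Newton's method converges quadratically for any $\varepsilon$. For given $\lambda$, it does so in a ball whose radius does not depend on the number or the spacing of the data points.

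\section{Examples}\label{sec:examples}
In this section we test the sharpness of \eqref{eq:theta}. Both examples have $n=2$ and $d=1$. They extend to $n>2$ by multiplying the model by the uniform density on a small cube and the target by a point mass, which changes $R_\nu$ by a constant.

\subsection{Four atoms}
Let $\Omega=[-1,1]^2$ and $\rho(x,\theta)=(1+\theta x_1x_2)/4$. For small $|\theta|$, Assumption \ref{as:curv} holds with $\chi=3-|x|^2$. Let $\nu$ be uniform on the four corners of $\Omega$.

\begin{proposition}
For this model, $R_\nu''(\theta)=\frac1{32}+\frac{|\theta|}{256}+O(\theta^2)$. In particular, $R_\nu$ has no third derivative at $0$.
\end{proposition}

\begin{proof}
The reflection $x_1\mapsto-x_1$ shows that $R_\nu$ is even, so let $\theta\ge0$. For small $h\ge0$ consider
\[
u=\max\{|x_1+x_2|-2h,\ |x_1-x_2|\}.
\]
Its gradient equals $\pm(1,1)$ on the squares $\pm[h,1]^2$. By symmetry it pushes $\rho_\theta$ to $\nu$ exactly when $(1-h)^2+\theta(1-h^2)^2/4=1$. This gives a smooth function $h(\theta)=\theta/8+\theta^2/128+O(\theta^3)$. Up to an additive constant, $\partial_\theta\phi_\theta$ equals $2h'$ on the two squares and $0$ elsewhere. Differentiating \eqref{eq:first} gives
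\[
R_\nu''=\tfrac14h'(1-h^2)^2=\tfrac1{32}+\tfrac{\theta}{256}+O(\theta^2).\qedhere
\]
\end{proof}

\subsection{Mixture model}
Let $\Omega=[-1,1]\times[0,1]$. Let $b$ be a smooth, positive, even probability density on $[-1,1]$, and put $b_0=b(0)$. Fix a smooth function $\sigma$ that is odd in $x_1$, is supported in $\{x_2>1/2\}$, and satisfies $\int_{\{x_1>0\}}\sigma=1$. For small $|\theta|$ we consider
\[
\rho(x,\theta)=b(x_1)+\theta\sigma(x).
\]
When $b_0$ is small, the two halves of $\Omega$ are weakly connected. A perturbation at the top can then be felt in very thin cells near the bottom.

\begin{proposition}\label{prop:ladder}
If $35\sqrt{b_0}\le\beta\le1$, there is a compactly supported target $\nu$ such that $R_\nu''$ is not $\beta$-H\"older continuous on any neighborhood of $0$.
\end{proposition}

\begin{proof}
Let $X$ be the complete metric space of nonnegative summable sequences $\kappa=(\kappa_k)_{k\ge1}$, with distance $\sum_k|\kappa_k-\kappa_k'|$. Define convex functions and targets by
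\[
p_k(x)=x_2-2^{-k}\big(1-\tfrac12|x_1|\big),\qquad u_\kappa=\sum_k\kappa_k\max\{p_k,0\},\qquad \nu_\kappa=(\nabla u_\kappa)_\#\rho_0 .
\]
The map $\kappa\mapsto\nu_\kappa$ is continuous for $W_1$, and the supports are locally uniformly bounded. By \eqref{eq:hessian}, $R''_{\nu_\kappa}(0)=Q(u_\kappa)$.

Suppose that the proposition is false. For large integers $i$, let $X_i$ be the set of $\kappa$ for which $R_{\nu_\kappa}''$ has $\beta$-H\"older seminorm at most $i$ on $[-1/i,1/i]$. These sets cover $X$, and they are closed by \eqref{eq:nu}. By Baire's theorem, one of them contains a neighborhood of a sequence $(\kappa_1,\dots,\kappa_{k_0},0,\dots)$ with $\kappa_1,\dots,\kappa_{k_0}>0$.

For a large integer $J$ put $t=J^{-2}$, and complete this sequence by
\[
\kappa_k=t\quad(k_0<k\le J),\qquad\kappa_k=0\quad(k>J).
\]
Let $\kappa'$ agree with $\kappa$, except that $\kappa'_J=0$ and $\kappa'_{J+1}=2t$. Both sequences lie in the neighborhood when $J$ is large. The constants below do not depend on $J$.

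\emph{Upper bound.} Since $2p_{J+1}=p_J+x_2$, we have $u_{\kappa'}-tx_2=u_\kappa$ on $\{p_J>0\}$. The complement of this set has $\rho_0$-mass at most $2^{-J}$. So a translate of $\nu_{\kappa'}$ is within $C2^{-J}$ of $\nu_\kappa$ in $W_1$. Translating the target adds an affine function of $\theta$ to the loss. Hence \eqref{eq:first} and \eqref{eq:interp} give
\begin{equation}\label{eq:upper}
|Q(u_{\kappa'})-Q(u_\kappa)|\le C2^{-J\beta/(2+\beta)}\le C2^{-J\beta/3}.
\end{equation}

\emph{Lower bound.} We use Proposition \ref{prop:eval}(b). The cells of $u_\kappa$ are the bottom cell $\{p_J<0\}$ and
\[
U_k^\pm=\{\pm x_1>0,\ p_{k-1}<0<p_k\},\qquad1\le k\le J,
\]
where the condition on $p_0$ is omitted. Each half of the curve $\{p_k=0\}$ has weight $1/(2\kappa_k)$. The segment between $U_k^+$ and $U_k^-$ has weight
\[
c_k=\frac{b_02^{-k}}{\sum_{j\ge k}\kappa_j2^{-j}}\le\frac{b_0}{\kappa_k},\qquad\text{with }c_J=\frac{b_0}t .
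\]
For $u_{\kappa'}$ the graph is the same and only the last weights change: $c_J$ becomes $3b_0/(2t)$, and each edge to the bottom cell has weight $1/(4t)$.

By symmetry and concavity, in the definition of $Q$ it suffices to consider functions equal to $\pm g_k$ on $U_k^\pm$ and to $0$ on the bottom cell. Thus $Q(u_\kappa)=\max_g\{4g_1-g^THg\}$, where the positive definite symmetric matrix $H$ is given by
\[
g^THg=\sum_{k<J}\Big(\frac{(g_k-g_{k+1})^2}{\kappa_k}+4c_kg_k^2\Big)+\Lambda g_J^2,\qquad\Lambda=\frac{1+4b_0}t .
\]
The matrix $H'$ for $u_{\kappa'}$ has $\Lambda'=(\frac12+6b_0)/t$ in place of $\Lambda$. The maximizers solve $Hg=H'g'=2e_1$, so
\begin{equation}\label{eq:resolvent}
Q(u_{\kappa'})-Q(u_\kappa)=2g_1'-2g_1=g'^T(H-H')g=\frac{1-4b_0}{2t}\,g_Jg_J' .
\end{equation}

Put $f_0=2$ and $f_k=(g_k-g_{k+1})/\kappa_k$ for $1\le k<J$. The equation $Hg=2e_1$ becomes
\[
f_{J-1}=\Lambda g_J,\qquad g_k=g_{k+1}+\kappa_kf_k,\qquad f_{k-1}=f_k+4c_kg_k\quad(1\le k<J).
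\]
All these numbers have the sign of $g_J$, so they are positive. Let $\mu=2\sqrt{b_0}<1$ and $Y_k=tf_{k-1}+\mu g_k$. For $k_0<k<J$ we have $4tc_k\le\mu^2$, and therefore
\[
Y_k\le tf_k+(\mu+\mu^2)(g_{k+1}+tf_k)\le e^{2\mu}Y_{k+1}.
\]
Also $Y_J\le3g_J$. The first $k_0$ steps of the recursion have coefficients bounded independently of $J$. Hence
\[
2=f_0\le C(f_{k_0}+g_{k_0+1})\le Ct^{-1}Y_{k_0+1}\le Ct^{-1}e^{2\mu J}g_J .
\]
The same bound holds for $g_J'$. By \eqref{eq:resolvent},
\[
Q(u_{\kappa'})-Q(u_\kappa)\ge cJ^{-2}e^{-8\sqrt{b_0}\,J}.
\]
Since $\frac13\beta\log2\ge\frac{35}3\sqrt{b_0}\log2>8\sqrt{b_0}$, this contradicts \eqref{eq:upper} for large $J$.
\end{proof}

For instance, let $b$ be the truncated Gaussian mixture proportional to
\[
e^{-(x_1-1)^2/(2\tau)}+e^{-(x_1+1)^2/(2\tau)},\qquad0<\tau\le1 .
\]
Then $|(\log b)'|\le1/\tau$, so $\ell=3/\tau$ is admissible on a small interval $K$ around $0$. Moreover $b_0\le C\tau^{-1/2}e^{-1/(2\tau)}$ with an absolute constant, and so $35\sqrt{b_0}\le e^{-\ell/13}$ for large $\ell$. Let $\alpha_*(\ell)$ be the supremum of the exponents for which \eqref{eq:theta} holds for all models with a given $\ell$, in a fixed dimension $n\ge2$. Theorem \ref{thm:main} and Proposition \ref{prop:ladder} give, for large $\ell$,
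\[
\frac{e^{-\ell}}{\log(7\ell)}\le\alpha_*(\ell)\le e^{-\ell/13}.
\]

\section{Discussion}\label{sec:discussion}
We have shown that the Wasserstein loss of a smooth positive model on a convex body is bounded in $C^{2,\alpha}$, uniformly over all targets in a ball. Under a curvature condition the bound holds in $C^{2,1}$, and a third derivative need not exist. For multimodal models the H\"older exponent can be arbitrarily small. On smooth domains, the comparison between the Hessian and $G_W$ in Theorem \ref{thm:GW} holds with the same exponents in both situations.

Several questions remain. We do not know the exact rate of exponential decay of $\alpha_*(\ell)$, nor the best exponent in \eqref{eq:nu}. Our proofs need a compact convex sample space and a bounded target, so they do not cover untruncated Gaussian mixtures or models whose support moves with $\theta$. Finally, we have not tested $\widetilde G_W$ numerically, and it would be useful to know when its better contraction factor repays the cost of computing $\Gamma$.

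\begin{thebibliography}{99}

\bibitem{AD}
G.~Acosta and R.~G. Dur\'an.
\newblock An optimal Poincar\'e inequality in $L^1$ for convex domains.
\newblock {\em Proceedings of the American Mathematical Society}, 132(1):195--202, 2004.

\bibitem{Amari}
S.~Amari.
\newblock Natural gradient works efficiently in learning.
\newblock {\em Neural Computation}, 10(2):251--276, 1998.

\bibitem{BB}
J.-D. Benamou and Y.~Brenier.
\newblock A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem.
\newblock {\em Numerische Mathematik}, 84(3):375--393, 2000.

\bibitem{Brenier}
Y.~Brenier.
\newblock Polar factorization and monotone rearrangement of vector-valued functions.
\newblock {\em Communications on Pure and Applied Mathematics}, 44(4):375--417, 1991.

\bibitem{Cabre}
X.~Cabr\'e.
\newblock Nondivergent elliptic equations on manifolds with nonnegative curvature.
\newblock {\em Communications on Pure and Applied Mathematics}, 50(7):623--665, 1997.

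\bibitem{Caffarelli}
L.~A. Caffarelli.
\newblock Boundary regularity of maps with convex potentials II.
\newblock {\em Annals of Mathematics}, 144(3):453--496, 1996.

\bibitem{CDK}
F.-U. Caja-Lopez, M.~G. Delgadino, and J.~Kitagawa.
\newblock Stability of optimal transport maps and second variation of the 2-Monge--Kantorovich distance.
\newblock {\em arXiv:2605.24232}, 2026.

\bibitem{CL}
Y.~Chen and W.~Li.
\newblock Optimal transport natural gradient for statistical manifolds with continuous sample space.
\newblock {\em arXiv:1805.08380}, 2018.

\bibitem{GS}
A.~Gonz\'alez-Sanz and S.~Sheng.
\newblock Linearization of Monge--Amp\`ere equations and statistical applications.
\newblock {\em arXiv:2408.06534}, 2024.

\bibitem{HZ}
B.-X. Han and Z.-N. Zhu.
\newblock Transport stability and Wasserstein proximal maps: a coupled Bochner approach.
\newblock {\em arXiv:2611.40681}, 2026.

\bibitem{KMT}
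J.~Kitagawa, Q.~M\'erigot, and B.~Thibert.
\newblock Convergence of a Newton algorithm for semi-discrete optimal transport.
\newblock {\em Journal of the European Mathematical Society}, 21(9):2603--2651, 2019.

\bibitem{LM}
C.~Letrouit and T.~Manole.
\newblock Sharp stability of Brenier potentials and its link to Poincar\'e inequalities.
\newblock {\em arXiv:2610.37659}, 2026.

\bibitem{Lott}
J.~Lott.
\newblock Some geometric calculations on Wasserstein space.
\newblock {\em Communications in Mathematical Physics}, 277(2):423--437, 2008.

\bibitem{Meyers}
N.~G. Meyers.
\newblock An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations.
\newblock {\em Annali della Scuola Normale Superiore di Pisa}, 17:189--206, 1963.

\bibitem{Urbas}
J.~Urbas.
\newblock On the second boundary value problem for equations of Monge--Amp\`ere type.
\newblock {\em Journal f\"ur die reine und angewandte Mathematik}, 487:115--124, 1997.

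\bibitem{Villani}
C.~Villani.
\newblock {\em Optimal Transport: Old and New}.
\newblock Springer, 2009.

\end{thebibliography}
\end{document}
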